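# Distributed Multifractal Analysis at a Condition-Free Linear Rate After a One-Time Surrogate Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—The scaling function of a sharded time series can be estimated by minimizing a quasi-likelihood criterion over a network. The decentralized ADMM of Pratiher does so at a proven linear rate when the prior is smooth, but that rate degrades with the condition number of the local criteria. We give a different iteration for the same estimator, with the same message size, whose rate depends on the graph alone. Let $\chi$ be the graph condition number, $Q$ the number of moment orders and $J$ the number of scales. After a one-time setup, the normalized optimality gap of every node at iteration $k$ is at most $Q(1+\chi^{-1/2})^{-k}$, for every storage layout and every closed convex prior on the scaling function. Priors that involve the intercepts and firmly nonexpansive denoisers admit the same rate with a data-dependent prefactor. We assume positive pooled moments, known term counts and spectral bounds, exact local solves, and a solution whose fitted log-moments obey a known bound $D$. Up to logarithmic factors, the setup takes $\sqrt\chi\,\min\{J,\sqrt D\}$ rounds, however ill-conditioned the criterion is. For the concavity and smoothness priors, the nodes can compute a valid $D$ themselves.**

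***Index Terms*—Multifractal analysis, decentralized optimization, linear convergence, plug-and-play priors, relative smoothness, dynamic average consensus.**

## I. Introduction

Multifractal analysis estimates the exponents $\zeta(q)$ with which the moments of a signal grow across scales. When the record is divided among $K$ machines, Pratiher [1] showed that the centralized estimate can be obtained by minimizing a sum of convex quasi-likelihood (QL) criteria plus a prior. The algorithm proposed there, PnP-MF-ADMM, sends $2Q$ numbers per neighbor and iteration. For smooth priors its Lyapunov function decays like $(1+\delta)^{-k}$, where

$$\delta^{-1}=O\big(\kappa_{\rm loc}\sqrt\chi+\chi\big)\tag{1}$$

after tuning [1, Theorem 2, Corollary 1]. Here $\kappa_{\rm loc}$ is the condition number of the local criteria, and $\chi=2d_{\max}/\lambda_2$ is formed from the largest degree and the algebraic connectivity.

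This guarantee has two gaps. It excludes the concavity constraint, which is the physically relevant prior [1, Remark 2]. It also degrades when a few shards carry most of a moment, as happens for intermittent signals [1, Remark 1]. Accelerated proximal methods close the first gap, but they retain the square root of a condition number, which is unavoidable for black-box methods [3], [7].

Can the conditioning be removed from the rate, from the first iteration on and without longer messages? We show in three steps that it can, given a known bound $D$ on the fitted log-moments and the other conditions of Assumption 1.

*A common surrogate.* The nodes agree once on a criterion whose Hessian is close to the pooled Hessian in the relative sense on the whole search region. Each node keeps its own approximation error, so nothing is lost. The accuracy needed involves no condition number.

*Tracking the remainders.* Every node then solves the surrogate problem with a linear correction. An accelerated averaging filter steers this correction toward the gradient of the summed errors.

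*A cross inequality.* The filter combines old gradients with both signs. Bounding their effect in a fixed norm would bring the condition number back. An inequality for the exponential function bounds it by Bregman divergences, at the price of a factor of order $D$.

*Contributions.* (i) Under Assumption 1 we replace (1) by $\delta^{-1}=\sqrt\chi$ and extend linear convergence to every maximally monotone prior (Theorem 1). (ii) We construct the surrogate in two ways. One depends on $D$ only logarithmically, and the other depends only logarithmically on the number of equally spaced log-scales (Proposition 1). (iii) For the concavity and smoothness priors of [1], the total number of rounds to reach a given gap depends on the moments only through the double logarithm of their range (Corollary 2). These results concern a new algorithm for the estimator of [1]. They do not assert a better rate for PnP-MF-ADMM itself.

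*Organization.* Section II places the result in the literature. Section III sets up the problem and the surrogates, Section IV states the algorithm, Section V analyzes it, and Section VI lists its limitations. All proofs are in the Appendix.

*Notation.* $\|\cdot\|$ denotes the Euclidean or spectral norm, $L$ the graph Laplacian, $\Pi=\mathbf 1\mathbf 1^\top/K$, and $N_\Theta$ the normal cone of a convex set $\Theta$. Constants in $O(\cdot)$ are absolute.

## II. Related Work

*First-order methods.* Linear convergence of decentralized ADMM goes back to [2]. The optimal black-box complexity is of order $\sqrt{\kappa_{\rm loc}\chi}\,\ln(1/\varepsilon)$ [3], [4], and common nonsmooth terms are treated in [5], [6]. ProxMudag [7] replaces $\kappa_{\rm loc}$ by the condition number $\kappa$ of the pooled criterion, up to a logarithm. Table I compares these bounds with ours. The lower bound of [3] does not apply here, because we use the form of the criterion.

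**Table I.** Coefficient of $\ln(1/\varepsilon)$ in the number of rounds with $2Q$-number messages, up to constants

| Method | Coefficient | Prior |
|---|---|---|
| PnP-MF-ADMM [1] | $\kappa_{\rm loc}\sqrt\chi+\chi$ | smooth convex |
| Accelerated methods [3], [4] | $\sqrt{\kappa_{\rm loc}\chi}$ | smooth convex |
| ProxMudag [7] | $\sqrt{\kappa\chi}$ times a logarithm | convex |
| Accelerated averaging of the moment array | $J\sqrt\chi$ | convex |
| This paper, after the setup (9) | $\sqrt\chi$ | maximally monotone |

*Second-order methods.* The closest guarantee is that of Liu, Zhang, So and Ling [8]. Their decentralized Newton method for smooth problems has a $\kappa$-independent rate near the solution, after a first stage that contracts by $1-O(1/\kappa)$ per iteration. Alimisis, Davies and Alistarh [9] share a quantized preconditioner through a coordinator. Their global bound retains the condition number of the loss, and their Newton bound is local. Cubic regularization over networks is studied in [10], [11].

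*Tools.* Preconditioning by a similar function is the idea of [12]–[14]. Its analysis through Bregman divergences follows [15], [16], and [17] for monotone operators. Our filter is an accelerated dynamic consensus scheme [18], and the induction in Theorem 1 is a small-gain argument in the spirit of [19]. Recovering an integer sum by rounding an approximate average is folklore. The second surrogate adapts piecewise linear approximation of convex functions [20], peeling of extreme points [21], and bitwise decoding of a majority element [22]. Our additions are the surrogates for the QL criterion and the global analysis based on Lemma 3.

As in [1]–[8], the nodes communicate only by neighbor averaging. On a fixed graph, spanning trees or finite-time consensus [23] can pool the moments exactly. We do not compare with such protocols, which rely on a fixed topology (see Remark 3).

## III. Quasi-Likelihood Formulation and Common Surrogates

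### A. Criterion and Priors

Map the log-scales affinely to $-1=t_1<\dots<t_J=1$, where $J\ge2$, and let $\Delta=\min_j(t_{j+1}-t_j)$. Equally spaced log-scales give $\Delta=2/(J-1)$. The fitted log-moments are $\eta_{qj}(\theta)=\alpha_q+\beta_qt_j$, with $\theta=(\alpha_q,\beta_q)_q\in\mathbb R^{2Q}$. This is a fixed linear reparametrization of [1], in which $\beta_q$ is proportional to $\zeta(q)$.

Node $i$ holds its weighted partition sums $\nu_{iqj}\ge0$. With $\nu_{qj}=\sum_i\nu_{iqj}$, the pooled QL criterion is

$$F(\theta)=\sum_{q,j}\Big[\nu_{qj}e^{-\eta_{qj}(\theta)}+\omega_j\eta_{qj}(\theta)\Big].\tag{2}$$

The $\omega_j>0$ are the weighted term counts, and $m_{qj}=\nu_{qj}/\omega_j$ are the pooled mean moments. We scale the objective so that $\sum_j\omega_j=1$, and write $\omega_{\min}=\min_j\omega_j$. We do not need the cap that [1] places on the exponential. A large enough cap leaves the minimizer unchanged [1, Lemma 1].

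A prior is a maximally monotone operator $T$ on $\mathbb R^{2Q}$, and the centralized estimator $\hat\theta$ solves

$$0\in\nabla F(\hat\theta)+T(\hat\theta).\tag{3}$$

If $T=\partial R$ with $R$ proper, closed and convex, then $\hat\theta$ minimizes $F+R$. If $\mathcal D$ is a firmly nonexpansive denoiser and $\tau>0$, then $T=(\mathcal D^{-1}-I)/\tau$ is maximally monotone [24, Ch. 23]. In that case (3) is the plug-and-play equation $\hat\theta=\mathcal D(\hat\theta-\tau\nabla F(\hat\theta))$; see [25].

**Assumption 1.**

(a) *All $\nu_{qj}$ are positive, and (3) has a solution.*

(b) *The nodes know $K\ge2$, the $t_j$, the $\omega_j$, the prior, and a number $D\ge2$ with $\max_{q,j}|\eta_{qj}(\hat\theta)|<D$.*

(c) *The graph is connected and undirected, and the nonzero eigenvalues of $L$ lie in a known interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$.*

(d) *Arithmetic and local solves are exact.*

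By (a), $\nabla^2F\succ0$, so $\hat\theta$ is unique. No condition is placed on individual shards. From now on

$$\chi=\lambda_+/\lambda_-,\qquad \delta=\chi^{-1/2},\qquad \Theta=\{\theta:\ |\alpha_q|+|\beta_q|\le D\ \text{for all }q\}.$$

The choice $\lambda_-=\lambda_2$, $\lambda_+=2d_{\max}$ is always valid. By (b), $\hat\theta$ lies in the interior of $\Theta$. In one *round*, each node sends at most $2Q$ numbers to its neighbors.

### B. Averaging and Pooling

Put $\varrho=(1-\delta)/(1+\delta)$, $a=(1+\varrho)^2/\lambda_+$ and $b=\varrho^2$. For inputs $g^0,g^1,\ldots\in\mathbb R^K$ and $\phi^{-1}=\phi^0=0$, consider

$$z^k=g^k-\phi^k,\qquad \phi^{k+1}=\phi^k+aLz^k+b(\phi^k-\phi^{k-1}).\tag{4}$$

Each step takes one round. Vector inputs are processed coordinatewise.

**Lemma 1 (Averaging filter).** *There are matrices $C_n$ such that $z^k=\sum_{n=0}^kC_ng^{k-n}$ and, for all $k\ge0$,*

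$$\sum_{n=0}^k(1+\delta)^n\|C_n\|\le9\chi,\qquad \Big\|\sum_{n=0}^kC_n-\Pi\Big\|\le2\sqrt\chi\,(1+\delta)^{-k}.\tag{5}$$

**Lemma 2 (Pooling).** *The following can be done with one number per message.*

(a) *If the nodes hold integers that differ by at most a known $H\ge1$, all nodes obtain the exact sum in $O(\sqrt\chi\ln(K\chi H))$ rounds.*

(b) *Let node $i$ hold $y_i\ge0$, let $y=\sum_iy_i$, and let $0<\gamma\le1$. In $O(\sqrt\chi\ln(K\chi/\gamma))$ rounds, all nodes obtain the same number $y+\sum_ie_i$, where $0\le e_i\le\gamma y/K$ and node $i$ knows $e_i$.*

We call (b) *pooling with accuracy $\gamma$*. Its cost is independent of the size of $y$ and of how $y$ is shared.

### C. Common Surrogates

**Definition 1.** *A $\gamma$-surrogate consists of real arrays $(e_{iqj})_{q,j}$, the $i$-th known to node $i$, with two properties. First, all nodes know the array $\nu_{qj}+\sum_ie_{iqj}$. Second, the remainders $E_i(\theta)=\sum_{q,j}e_{iqj}e^{-\eta_{qj}(\theta)}$ satisfy*

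$$-\gamma\nabla^2F(\theta)\preceq K\nabla^2E_i(\theta)\preceq\gamma\nabla^2F(\theta)\qquad(\theta\in\Theta).\tag{6}$$

All nodes then know the function $\tilde F=F+\sum_iE_i$.

**Proposition 1 (Construction).** *Let Assumption 1 hold and let $0<\gamma\le1/100$. A $\gamma$-surrogate can be built deterministically in either of the following numbers of rounds:*

$$\text{(a)}\ \ O\Big(J\sqrt\chi\,\ln\frac{K\chi}{\gamma}\Big),\qquad\qquad \text{(b)}\ \ O\Big(\sqrt{D\chi}\,\ln^2\frac{K\chi}{\gamma\Delta}\Big).$$

Construction (a) pools each moment once. Construction (b) covers the range of slopes by $O(\sqrt D)$ intervals on which the pooled sum is nearly a pure exponential, and expands it on each of them. Scales that dominate the sum are removed first, because they make the Hessian nearly singular.

## IV. Surrogate Tracking

### A. Algorithm

**Algorithm 1 (Node $i$).**

*Setup.* Build a $\gamma$-surrogate with

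$$\gamma=\frac{1}{100\,\chi D\sqrt K},\tag{7}$$

and set $z_i^{-1}=\phi_i^{-1}=\phi_i^0=0$.

*For $k=0,1,2,\ldots$:*

1. Find $\theta_i^k$ such that
$$z_i^{k-1}\in\nabla\tilde F(\theta_i^k)+T(\theta_i^k)+N_\Theta(\theta_i^k).\tag{8}$$
2. Send $z_i^k=K\nabla E_i(\theta_i^k)-\phi_i^k$ to the neighbors $l\in\mathcal N_i$.
3. Set $\phi_i^{k+1}=\phi_i^k+a\sum_{l\in\mathcal N_i}(z_i^k-z_l^k)+b(\phi_i^k-\phi_i^{k-1})$.

For $T=\partial R$, step 1 minimizes $\tilde F(\theta)+R(\theta)-\langle z_i^{k-1},\theta\rangle$ over $\Theta$, so every iterate satisfies the constraints in the prior. The nodes never exchange their estimates. Since $\tilde F$ is common to all of them, agreement on $z_i$ gives agreement on $\theta_i$.

### B. Computation and Communication

With the cheaper construction of Proposition 1, the setup takes

$$N_0=O\Big(\sqrt\chi\,\min\Big\{J\ln(K\chi D),\ \sqrt D\,\ln^2\frac{K\chi D}{\Delta}\Big\}\Big)\tag{9}$$

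rounds, whatever the target accuracy. Each iteration then takes one round, $O(QJ)$ operations for $\nabla E_i$, and one local solve. Like the exact step of [1], this solve is a strongly monotone problem in $2Q$ unknowns.

## V. Convergence Analysis

Let $p_{qj}=\nu_{qj}e^{-\eta_{qj}(\hat\theta)}$ and $W=\sum_{q,j}p_{qj}$. With $x_{qj}=\eta_{qj}(\hat\theta)-\eta_{qj}(\theta)$, the symmetrized Bregman divergence from $\hat\theta$ is

$$S(\theta)=\langle\nabla F(\theta)-\nabla F(\hat\theta),\theta-\hat\theta\rangle=\sum_{q,j}p_{qj}\,x_{qj}\,(e^{x_{qj}}-1).\tag{10}$$

**Lemma 3 (Cross inequality).** *For every $\gamma$-surrogate, every node $l$ and all $\theta,\theta'\in\Theta$,*

$$K\,\big|\langle\nabla E_l(\theta)-\nabla E_l(\hat\theta),\theta'-\hat\theta\rangle\big|\le3\gamma D\,\big(S(\theta)+S(\theta')\big),\tag{11}$$

$$K\,\big|\langle\nabla E_l(\hat\theta),\theta'-\hat\theta\rangle\big|\le2\gamma DW.\tag{12}$$

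The curvature of $F$ varies by a factor of at least $e^{2D}$ over $\Theta$, yet (11) loses only a factor of order $D$. This is why the accuracy (7) suffices.

**Theorem 1 (Condition-free linear convergence).** *Under Assumption 1, the iterates of Algorithm 1 are well defined. For every node $i$ and every $k\ge0$,*

$$S(\theta_i^k)\le W(1+\delta)^{-k},\qquad \delta=\chi^{-1/2}.\tag{13}$$

*If $T=\partial R$ with $R$ proper, closed and convex, then also*

$$(F+R)(\theta_i^k)-(F+R)(\hat\theta)\le W(1+\delta)^{-k}.\tag{14}$$

*If moreover $R$ depends only on the scaling function, then $W=Q$.*

**Corollary 1 (Round complexity).** *Let Assumption 1 hold and let $0<\varepsilon\le1$.*

(a) *For a proper closed convex prior on the scaling function, the gap (14) is at most $\varepsilon$ at every node after $N_0+\lceil\sqrt\chi\log_2(Q/\varepsilon)\rceil$ rounds.*

(b) *Let $r=\max_{q,j}|\ln m_{qj}-\eta_{qj}(\hat\theta)|$ be the misfit of the power law. For any maximally monotone prior, all fitted log-moments and all coordinates of $\theta_i^k$ are within $\varepsilon$ of their centralized values after*

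$$N_0+\Big\lceil\sqrt\chi\,\log_2\frac{2Qe^{2r}}{\omega_{\min}\varepsilon^2}\Big\rceil\quad\text{rounds.}$$

The next statement covers the concavity constraint, the smoothness penalty of [1], and their sum.

**Corollary 2 (No prior knowledge of $D$).** *Let $R\ge0$ be closed and convex, depend only on the scaling function, and vanish at $\zeta=0$. Let Assumption 1 hold, except that existence of $\hat\theta$ and knowledge of $D$ are not assumed. Put $M=\max_{q,j}|\ln m_{qj}|$. Then $\hat\theta$ exists, the nodes can compute a valid $D$, and every node has gap at most $\varepsilon\in(0,1]$ after a total of*

$$\sqrt\chi\,\log_2\frac Q\varepsilon+O\Big(J\sqrt\chi\,\ln\frac{K\chi Q(2+M)}{\omega_{\min}}\Big)\quad\text{rounds.}$$

*Remark 1 (Interpretation).* The bound $D$ does not limit the condition number. Take $Q=1$, $R=0$, $t=(-1,0,1)$, $\omega_j=1/3$ and $\nu=(u,1-2u,u)$. Then $\hat\theta=0$, so $D=2$ is valid, while $\nabla^2F(\hat\theta)=\operatorname{diag}(1,2u)$. As $u\to0$, the first three bounds of Table I diverge, whereas (9) and (14) do not change. A factor $\sqrt\chi$ is necessary for any method: a ring has $\chi\le K^2/4$, and data from the opposite node need $\lfloor K/2\rfloor$ rounds to arrive.

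*Remark 2 (Centering).* Suppose a bound $\bar r\ge r$ is known. The nodes can pool the two extreme scales with accuracy $1/100$ and move the origin to the power law through these values. The fitted log-moments are then at most $\bar r+0.01$ in modulus at $t=\pm1$, hence at all scales. Thus $D=\bar r+2$ is valid.

*Remark 3 (Changing networks).* Let round $k$ use a doubly stochastic matrix $G_k$ with $\|G_k-\Pi\|\le\varrho$, for a known $\varrho<1$. Put $\delta=(1-\varrho)/(1+\varrho)$ and $\chi=\delta^{-2}$, and replace the dual step in (4) by $\phi^{k+1}=\phi^k+(I-G_k)z^k$. Then $z^{k+1}=G_kz^k+g^{k+1}-g^k$. For $n\ge1$, the coefficient of $g^{k-n}$ in $z^k$ is a product of $n$ of these matrices minus a product of $n-1$, so its norm is at most $2\varrho^{n-1}$. The coefficients sum to a product of $k$ matrices. Hence (5) holds for every $k$. The other proofs use the network only through (5), so all results carry over.

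## VI. Conclusion

Under Assumption 1 and after a one-time setup, the QL multifractal estimator can be computed at a global linear rate set by the graph alone. The messages have the same size as in PnP-MF-ADMM, and the prior may be any closed convex function or firmly nonexpansive denoiser.

The result has three limitations. First, it bounds communication only, and the work in the local solve (8) may still depend on the conditioning. Second, the setup transmits more information about the local moments than [1] does, and it may dominate the cost on easy problems at moderate accuracy. We report no experiments. Third, we do not know whether the factor $\min\{J,\sqrt D\}$ in (9) can be made polylogarithmic.

## Appendix: Proofs

### A. Proof of Lemma 1

Extend $g$, $z$ and $\phi$ by zero to negative indices. Eliminating $\phi$ from (4) gives

$$z^{k+1}=\big((1+b)I-aL\big)z^k-bz^{k-1}+g^{k+1}-(1+b)g^k+bg^{k-1}.$$

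Let $P_{-2}=P_{-1}=0$, $P_0=I$, and $P_{n+1}=((1+b)I-aL)P_n-bP_{n-1}$ for $n\ge0$. The convolution formula then holds with $C_n=P_n-(1+b)P_{n-1}+bP_{n-2}$. Thus

$$C_0=I,\qquad C_n=-aLP_{n-1}\ \ (n\ge1),\qquad \sum_{n=0}^kC_n=P_k-bP_{k-1}.$$

For $\lambda\in[\lambda_-,\lambda_+]$ we have $a\lambda\in[(1-\varrho)^2,(1+\varrho)^2]$, so $|1+b-a\lambda|\le2\varrho$. Both roots $\xi_1,\xi_2$ of $\xi^2-(1+b-a\lambda)\xi+b$ therefore have modulus $\varrho$. The corresponding eigenvalue of $P_n$ is $\sum_{m=0}^n\xi_1^m\xi_2^{n-m}$, whose modulus is at most $(n+1)\varrho^n$.

Since $\|aL\|\le4$ and $L\mathbf 1=0$, we get $\|C_n\|\le4n\varrho^{n-1}$ for $n\ge1$. Using $(1+\delta)\varrho=1-\delta$,

$$\sum_{n\ge0}(1+\delta)^n\|C_n\|\le1+4(1+\delta)\sum_{n\ge1}n(1-\delta)^{n-1}\le1+8\chi\le9\chi.$$

The symmetric matrix $\sum_{n\le k}C_n$ fixes $\mathbf 1$, and on $\mathbf 1^\perp$ its norm is at most $2(k+1)\varrho^k$. The second bound in (5) follows from $(k+1)(1-\delta)^k\le\sum_{n\le k}(1-\delta)^n\le\sqrt\chi$. ∎

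### B. Proof of Lemma 2

Since $0<\delta\le1$, we have $1+\delta\ge2^\delta$. By (5), running (4) on a constant input for $\lceil\sqrt\chi\log_2(2\sqrt\chi/\xi)\rceil$ rounds applies a matrix $A$ with $A\mathbf 1=\mathbf 1$ and $\|A-\Pi\|\le\xi$.

(a) Let $v$ be the vector of integers, so that $\|v-\Pi v\|\le\sqrt KH$. With $\xi=1/(3K^{3/2}H)$, each $K(Av)_i$ is within $1/3$ of $\sum_lv_l$. Rounding recovers the sum.

(b) With $\xi=1/(4K)$, node $i$ obtains a number $\mu_i$ with $|\mu_i-y|\le y/4$, because the vector $(y_l)$ has norm at most $y$. If $y=0$, all $\mu_i$ vanish and the nodes return $0$.

Otherwise all $\mu_i$ are positive, and the integers $\lfloor\log_2\mu_i\rfloor$ differ by at most $1$. By (a), all nodes obtain the exact mean $\bar n$ of these integers, and $3y/8\le2^{\bar n}\le5y/4$. Put $h=\gamma2^{\bar n}/(2K)$. The integers $\lceil y_i/h\rceil$ lie in $[0,6K/\gamma+1]$ and are summed by (a). The nodes return $h$ times this sum, and $e_i=h\lceil y_i/h\rceil-y_i$ lies in $[0,h]\subset[0,\gamma y/K]$. ∎

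### C. Proof of Proposition 1

(a) Pool every $\nu_{qj}$ with accuracy $\gamma$, handling $2Q$ entries at a time. Then $0\le Ke_{iqj}\le\gamma\nu_{qj}$, which gives (6) term by term.

(b) The Hessians are block diagonal over $q$. We treat the orders in parallel, with one message entry each, and drop the index $q$. Put $y_j(\beta)=\nu_je^{-\beta t_j}$. For a set $\mathcal A$ of scales let $Z_{\mathcal A}=\sum_{j\in\mathcal A}y_j$, and write $Z$ for the sum over all scales. Each value $Z_{\mathcal A}(\beta)$ is a sum of nonnegative local numbers and can be pooled. Steps 1 and 2 pool with accuracy $1/100$. All decisions depend on common values only, so all nodes take the same ones.

*Step 1: a partition.* Fix $\mathcal A\neq\emptyset$. The function $f=\ln Z_{\mathcal A}$ is convex with $|f'|\le1$. For $I=[c-h,c+h]$ let

$$I^+=[c-2h,c+2h],\qquad \sigma_I=f(c-2h)+f(c+2h)-2f(c).$$

Three pooled values determine $\sigma_I$ within $0.02$. Starting from $[-D,D]$, bisect an interval if the measured value exceeds $0.15$, and keep it otherwise. Bisected intervals have $\sigma_I>0.1$, and kept intervals have $\sigma_I<0.2$.

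By convexity, $\sigma_I\le2h\,(f'(c+2h)-f'(c-2h))$. At the level with half-length $h$, the intervals $I^+$ form two families, each with disjoint interiors. Since $f'$ increases by at most $2$ in total, $\sum_I\sigma_I\le8h$ at this level. Hence at most $\min\{D/h,\,80h\}$ of its intervals are bisected. Summing over dyadic $h$ shows that the process stops after examining $O(\sqrt D)$ intervals.

For a kept $I$, consider the chord of $f$ over $I^+$ minus $f$. This function is concave, vanishes at both ends and equals $\sigma_I/2$ at $c$, so it lies in $[0,\sigma_I]$. Let $U_I$ be the exponential of the chord through the measured end values. It is known to all nodes, and since $e^{0.21}<1.25$,

$$Z_{\mathcal A}\le U_I\le1.25\,Z_{\mathcal A}\quad\text{on }I^+.\tag{15}$$

*Step 2: dominant scales.* Call $j$ dominant if $y_j(\beta)\ge0.9Z(\beta)$ for some $|\beta|\le D$. Run Step 1 on the set of all scales, and let $I$ be a kept interval containing such a $\beta$. The ratio $y_j/U_I$ is a pure exponential, hence monotone, and it is at least $0.72$ at $\beta$. So $y_j\ge0.72Z$ at an endpoint of $I^+$.

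At each endpoint of each $I^+$, and for each binary digit of the scale index, pool the sum of those $y_j$ whose index has this digit equal to $1$. Record a $1$ exactly when the result exceeds half the pooled value of $Z$. If some $y_j\ge0.72Z$ there, the recorded digits spell $j$. The set $\mathcal H$ of valid indices found in this way has $O(\sqrt D)$ elements and contains every dominant scale.

Pool $\nu_j$ for $j\in\mathcal H$ with accuracy $\gamma/2$. As in (a), this part of the remainder satisfies (6) with $\gamma/2$. Now let $\mathcal A$ be the complement of $\mathcal H$. If it is empty, we are done.

*Step 3: a lower bound on the Hessian.* For $|\beta|\le D$, two distinct scales satisfy $y_j(\beta)\ge Z_{\mathcal A}(\beta)/(10J)$. Indeed, if the largest term is at least $0.9Z$, its index is in $\mathcal H$, and we take it together with the largest term in $\mathcal A$. Otherwise the two largest terms are both at least $Z/(10J)$.

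Let $v_j=(1,t_j)^\top$. For $j\ne j'$, the matrix $v_jv_j^\top+v_{j'}v_{j'}^\top$ has determinant at least $\Delta^2$ and trace at most $4$. Therefore

$$\sum_{j=1}^Jy_j(\beta)\,v_jv_j^\top\succeq\frac{\Delta^2}{40J}\,Z_{\mathcal A}(\beta)\,I_2.\tag{16}$$

*Step 4: compressing the other scales.* Run Step 1 on $\mathcal A$. For $j\in\mathcal A$ and kept $I$, define

$$\bar\nu_j=\min_{I'\text{ kept}}\ \min_{\beta\in I'^+}U_{I'}(\beta)e^{\beta t_j},\qquad \psi_{Ij}(\beta)=\frac{\bar\nu_je^{-\beta t_j}}{U_I(\beta)}.$$

By (15), $\bar\nu_j\ge\nu_j$. Each $\psi_{Ij}$ is a pure exponential bounded by $1$ on $I^+$, so its modulus is at most $1$ on the complex disc $|\beta-c|\le2h$. By Cauchy's estimate, its first $n$ Taylor terms at $c$ approximate it within $2^{1-n}$ on $I$. Take

$$n=\Big\lceil\log_2\frac{640KJ^2}{\gamma\Delta^2}\Big\rceil.$$

Let $Y\subset\mathbb R^{\mathcal A}$ be the span of the vectors $(t_j^s\psi_{Ij}^{(m)}(c))_j$, over kept $I$, $0\le m<n$ and $s\in\{0,1,2\}$. Then $\dim Y=O(n\sqrt D)$ and $\dim Y\le J$. For $\beta\in I$, the vector $w=(t_j^s\psi_{Ij}(\beta))_j$ satisfies $\|w\|\le\sqrt J$ and $\operatorname{dist}(w,Y)\le2^{1-n}\sqrt J$.

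Node $i$ forms $u_i=(\nu_{ij}/\bar\nu_j)_j\in[0,1]^{\mathcal A}$ and its orthogonal projection $P_Yu_i$. It rounds the coordinates of this projection, in a common orthonormal basis of $Y$, to multiples of $2^{-n}$. Call the result $\tilde u_i$. By Lemma 2(a), all nodes obtain $\sum_i\tilde u_i$ exactly. Set $e_{ij}=\bar\nu_j(\tilde u_{ij}-u_{ij})$. Then $\nu_j+\sum_ie_{ij}=\bar\nu_j\sum_i\tilde u_{ij}$ is known to all nodes. Moreover,

$$|\langle\tilde u_i-u_i,w\rangle|\le\|\tilde u_i-P_Yu_i\|\,\|w\|+\|u_i\|\operatorname{dist}(w,Y)\le3J2^{-n}.$$

Multiply by $U_I(\beta)$ and use (15). Every entry of $\sum_{j\in\mathcal A}e_{ij}e^{-\beta t_j}v_jv_j^\top$ is then at most $4J2^{-n}Z_{\mathcal A}(\beta)$ in modulus. So the norm of this matrix is at most

$$8J2^{-n}Z_{\mathcal A}(\beta)\le\frac{\gamma}{2K}\cdot\frac{\Delta^2}{40J}\,Z_{\mathcal A}(\beta).$$

Multiplying by $e^{-\alpha}$ and using (16) gives (6) with $\gamma/2$ for this part of the remainder. The two parts together give (6).

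*Step 5: cost.* Steps 1 and 2 use $O(\sqrt D\ln J)$ poolings. Step 4 uses $O(n\sqrt D)$ sums of integers of size $O(2^n\sqrt J)$. Put $\Lambda=\ln(K\chi/(\gamma\Delta))$. Since $J\le4/\Delta$, both $n$ and $\ln J$ are $O(\Lambda)$, and each pooling or sum takes $O(\sqrt\chi\Lambda)$ rounds. The total is $O(\sqrt{D\chi}\,\Lambda^2)$. ∎

### D. Proof of Lemma 3

Let $s(x)=x(e^x-1)\ge0$. We claim that for all real $x$ and all $|y|\le2D$,

$$|e^x-1|\,|y|\le2D\,\big(s(x)+s(y)\big).\tag{17}$$

If $|x|\ge\min\{1,|y|\}$, then $|y|\le2D|x|$, and the left side is at most $2Ds(x)$. Otherwise

$$|e^x-1|\le e^{|x|}(1-e^{-|x|})\le e\,(1-e^{-|y|})\le e\,|e^y-1|,$$

and the left side is at most $e\,s(y)\le2Ds(y)$.

Let $x_{qj}$ and $y_{qj}$ be the deviations in (10) for $\theta$ and $\theta'$. Then $|y_{qj}|\le2D$, and (17) gives

$$\big|\langle\nabla F(\theta)-\nabla F(\hat\theta),\theta'-\hat\theta\rangle\big|=\Big|\sum_{q,j}p_{qj}(e^{x_{qj}}-1)y_{qj}\Big|\le2D\,\Sigma,\tag{18}$$

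where $\Sigma=S(\theta)+S(\theta')$.

For differentiable $f$, let $B_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. The three-point identity reads

$$\langle\nabla f(\theta)-\nabla f(\hat\theta),\theta'-\hat\theta\rangle=B_f(\theta',\hat\theta)+B_f(\hat\theta,\theta)-B_f(\theta',\theta).\tag{19}$$

Since $S(\theta)=B_F(\theta,\hat\theta)+B_F(\hat\theta,\theta)$, we have $B_F(\theta',\hat\theta)+B_F(\hat\theta,\theta)\le\Sigma$. By (18) and (19), $B_F(\theta',\theta)\le(1+2D)\Sigma$. Integrating (6) along segments in $\Theta$ gives $K|B_{E_l}|\le\gamma B_F$ on $\Theta\times\Theta$. Applying (19) to $E_l$ therefore bounds the left side of (11) by $\gamma(2+2D)\Sigma\le3\gamma D\Sigma$.

For (12), let $d$ be the vector whose blocks all equal $(1,0)$, and let $\hat H=\nabla^2F(\hat\theta)$. The form of $E_l$ gives $\nabla E_l=-(\nabla^2E_l)\,d$. By (6),

$$K\big|\langle\nabla E_l(\hat\theta),\theta'-\hat\theta\rangle\big|\le\gamma\,(d^\top\hat Hd)^{1/2}\big((\theta'-\hat\theta)^\top\hat H(\theta'-\hat\theta)\big)^{1/2}.$$

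The first quadratic form equals $W$. The second equals $\sum p_{qj}y_{qj}^2\le4D^2W$. ∎

### E. Proof of Theorem 1

*The local step.* By (6), $\nabla^2\tilde F\succeq(1-\gamma)\nabla^2F\succ0$ on $\Theta$. So $\nabla\tilde F+N_\Theta$ is the subdifferential of a closed strongly convex function with domain $\Theta$. We use two standard facts [24, Chs. 21 and 25]. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other. A maximally monotone operator with bounded domain is surjective. Since $\hat\theta\in\operatorname{dom}T\cap\operatorname{int}\Theta$, inclusion (8) has a solution. It is unique by strong monotonicity.

*A merit function.* Let $u_i^k=z_i^{k-1}-\nabla\tilde F(\theta_i^k)$, which lies in $(T+N_\Theta)(\theta_i^k)$, and put

$$V_i^k=\langle\nabla F(\theta_i^k)+u_i^k,\ \theta_i^k-\hat\theta\rangle.$$

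Since $-\nabla F(\hat\theta)\in(T+N_\Theta)(\hat\theta)$, monotonicity gives $S(\theta_i^k)\le V_i^k$. If $T=\partial R$, the subgradient inequality also bounds the gap in (14) by $V_i^k$. It therefore suffices to prove

$$V_i^k\le W(1+\delta)^{-k}.\tag{20}$$

Write $E=\sum_lE_l$ and $z^\star=\nabla E(\hat\theta)$. Then

$$V_i^k=\langle z_i^{k-1}-z^\star,\theta_i^k-\hat\theta\rangle-\langle\nabla E(\theta_i^k)-\nabla E(\hat\theta),\theta_i^k-\hat\theta\rangle.$$

By (6), the last inner product is at most $\gamma S(\theta_i^k)\le\gamma V_i^k$ in modulus. Hence

$$(1-\gamma)V_i^k\le\langle z_i^{k-1}-z^\star,\ \theta_i^k-\hat\theta\rangle.\tag{21}$$

*Induction.* For $k=0$ we have $z_i^{-1}=0$. Then (12) and (21) give $V_i^0\le2\gamma DW/(1-\gamma)\le W$.

Assume (20) for all nodes up to iteration $k$. Steps 2 and 3 of Algorithm 1 are the filter (4) with inputs $g_l^k=K\nabla E_l(\theta_l^k)$. Let $g_l^\star=K\nabla E_l(\hat\theta)$, whose average over $l$ is $z^\star$, and let $A_k=\sum_{n\le k}C_n$. By Lemma 1,

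$$z_i^k-z^\star=\sum_{n=0}^k\sum_l(C_n)_{il}\,(g_l^{k-n}-g_l^\star)+\sum_l(A_k-\Pi)_{il}\,g_l^\star.$$

Take the inner product with $\theta_i^{k+1}-\hat\theta$, and write $V=V_i^{k+1}$. The absolute row sums of a $K\times K$ matrix are at most $\sqrt K$ times its spectral norm. So (21), Lemma 3 and the induction hypothesis give

$$(1-\gamma)V\le3\gamma D\sqrt K\sum_{n=0}^k\|C_n\|\Big(W(1+\delta)^{n-k}+V\Big)+2\gamma DW\sqrt K\,\|A_k-\Pi\|.$$

By (5) and (7), the right side is at most $0.27\,V+(0.27+0.04)\,W(1+\delta)^{-k}$. Since $\gamma\le0.01$ and $\delta\le1$,

$$V\le\frac{0.31}{0.72}\,W(1+\delta)^{-k}\le\frac12W(1+\delta)^{-k}\le W(1+\delta)^{-k-1}.$$

This proves (20).

*The prefactor.* If $R$ does not depend on the $\alpha_q$, then $\partial F/\partial\alpha_q=0$ at $\hat\theta$. This means $\sum_jp_{qj}=\sum_j\omega_j=1$ for each $q$, so $W=Q$. ∎

### F. Proof of Corollary 1

The iterate $\theta_i^k$ is available after at most $N_0+k$ rounds, and $(1+\delta)^{-k}\le2^{-k/\sqrt\chi}$. Part (a) now follows from (14).

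For (b), we have $\omega_je^{-r}\le p_{qj}\le\omega_je^r$, so $W\le Qe^r$. After the stated number of rounds, (13) gives $S(\theta_i^k)\le\omega_{\min}e^{-r}\varepsilon^2/2$. Since $x(e^x-1)\ge\frac12\min\{x^2,|x|\}$, every deviation in (10) satisfies $|x_{qj}|\le\varepsilon$. Taking $t_j=\pm1$ gives $|\alpha_q-\hat\alpha_q|+|\beta_q-\hat\beta_q|\le\varepsilon$. ∎

### G. Proof of Corollary 2

Up to an additive constant, $F(\theta)=\sum_{q,j}\omega_j\varphi(\ln m_{qj}-\eta_{qj}(\theta))$, where $\varphi(x)=e^x-1-x\ge\max\{0,|x|-1\}$. Hence $F+R$ is proper, closed and coercive, and $\hat\theta$ exists.

Pooling the array once with accuracy $1/100$ gives all nodes the same number $\bar M\in[M,M+1]$, in $O(J\sqrt\chi\ln(K\chi))$ rounds. At the point $\alpha_q=\bar M$, $\beta_q=0$, the prior vanishes and all residuals lie in $[-2\bar M,0]$, where $\varphi\le2\bar M$. Comparing with $\hat\theta$ and using $R\ge0$ gives

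$$\omega_j\,\varphi\big(\ln m_{qj}-\eta_{qj}(\hat\theta)\big)\le2Q\bar M\quad\text{for all }q,j.$$

Thus $D=\bar M+2+2Q\bar M/\omega_{\min}$ satisfies Assumption 1(b). Corollary 1(a), with the first term of the minimum in (9), completes the proof. ∎
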